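# Provable Confidentiality by Counting and Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models can leak secrets that an imperfect redaction tool leaves in their training text. Zhao, Li and Wang (2022) gave individual, group and Bayesian confidentiality guarantees for a method that combines deduplication, redaction and DP-SGD. In this paper, we derive all three guarantees, with the same constants, from one count of the records that masking can change. The Bayesian guarantee is then the expectation of an affine inequality, and needs no divergences or convexity theorems. We also make explicit a property of deduplication that the original proof takes for granted. We show that the theorem is false without it, and that it becomes unnecessary when redaction precedes deduplication.

## 1 Introduction

Language models can reproduce sensitive strings from their training data (Carlini et al., 2021). Redaction removes most such strings, and DP-SGD (Abadi et al., 2016) can protect those that remain. Confidentially Redacted Training (CRT), due to Zhao, Li and Wang (2022, henceforth ZLW), uses both. Their main result, Theorem 8, says that confidentiality improves with the recall of the redaction policy.

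The existing proof is assembled from three propositions about generic algorithms. Its Bayesian part passes to the hockey-stick divergence, applies the advanced joint convexity theorem, and then applies ordinary joint convexity. A further argument handles secrets that escape all screening.

However, one integer is enough to carry the analysis: the number $k$ of unique secrets that redaction misses. The real and masked training runs differ in at most $k$ private records. For a single secret, $k$ is $0$ or $1$, so the resulting bound is affine in $k$ and can be averaged directly.

We make three contributions.

1. We prove all three parts of the theorem from one short proposition, using only the definition of differential privacy and linearity of expectation.
2. We state the conventions on which the theorem rests. In particular, the original proof asserts that masking does not disturb deduplication. This can fail, and the theorem then fails on a corpus of two sentences.
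3. We remove that condition by exchanging two lines of the algorithm, at no cost in the constants. For the original order, we give weaker bounds that do not need it.

## 2 Background & Related Work

Differential privacy (DP) limits the influence of one record on the output of an algorithm (Dwork et al., 2006). Applying its definition along a chain of neighboring datasets gives group privacy (see Dwork and Roth, 2014). We use this standard argument, as do ZLW.

The expression $\log(1+\gamma(e^\epsilon-1))$ comes from privacy amplification by sampling (Kasiviswanathan et al., 2008; Li et al., 2012). Balle et al. (2018) derive it from advanced joint convexity. Elementary proofs are also known: see Steinke (2022), and Huang and Canonne (2022, Theorem 6.1), who follow course notes of Ullman. Our averaging step is the easiest case of that classical calculation, in which only one of the two distributions is a mixture. We do not claim it as a new inequality. Shi et al. (2022) also use sampling amplification to estimate the protection of missed secrets.

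Pre-processing can undermine a privacy guarantee. Debenedetti et al. (2023) demonstrate this for approximate deduplication followed by DP-SGD, and Hu et al. (2024) bound the loss for several pre-processing methods. Our counterexample is in the same spirit, but uses exact deduplication and a perfect redaction policy.

The closest work is ZLW's own proof, which is the only earlier proof of the theorem that we know. The definitions, the algorithm and the bounds are theirs. So is the observation that a detected secret yields the same output distribution as a masked one, which they use to finish their divergence calculation. Substituting an elementary sampling proof for that calculation would still leave three propositions and a separate failure analysis. We replace all of these by one count and one expectation.

## 3 The Counting Method and Theory

### 3.1 Defining confidentiality

A dataset is a list $D=(s_1,\dots,s_n)$ of sentences. A *secret* is a marked span $x$ in a sentence $s$. Secrets are counted as *unique* when the pairs $(s,x)$ differ. We write $D'=(s'_1,\dots,s'_n)$ for the result of replacing the secrets under consideration by the token $\mathtt{MASK}$.

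**Definition 1 (Indistinguishability).** A pair $(P,Q)$ of distributions is $(\epsilon,\delta)$-indistinguishable if $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$.

**Definition 2 (Confidentiality; ZLW, Definitions 2–4).** Each of the following notions asks that $(\mathcal A(D),\mathcal A(D'))$ be indistinguishable with the stated parameters.

- For *confidentiality*, one secret is masked. The parameters may depend on that secret.
- For *group confidentiality*, a list $S$ of secrets is masked.
- For *Bayesian confidentiality*, $D=D_x$ is fixed except for one secret $x\sim\mu$, which is masked. The law of $\mathcal A(D_x)$ includes the randomness of $x$, while $D'$ does not depend on $x$.

### 3.2 The training algorithm

From now on $\mathcal A$ is CRT, with redaction policy $\pi$ and conservative policy $\pi_c$.

> **Algorithm 1: CRT (ZLW)**
>
> 1. *Deduplicate.* Blank every sentence that equals an earlier one, that is, replace it by $\mathtt{MASK}$.
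> 2. *Redact.* Replace each sentence $s$ by $R(s)$, in which the spans labeled by $\pi$ have become $\mathtt{MASK}$.
> 3. *Split.* A resulting sentence is private if it contains $\mathtt{MASK}$ or either policy flags part of it. Otherwise it is public.
> 4. *Train.* For $T$ epochs, alternate SGD on the public list with DP-SGD on the private multiset.

A secret is *detected* if $\pi$ labels its whole span, written $\pi(s,x)=1$, and *missed* otherwise. It is *exposed* if it is missed and $\pi_c$ also fails to flag it in $R(s)$. Thus $R(s)$ is private whenever $s$ contains $\mathtt{MASK}$ or an unexposed secret.

**Conventions.** The original proof uses the following three properties, although its theorem statement does not spell them out.

- **(H1) Privacy.** For each fixed public list, the outputs of line 4 on any two private multisets that differ by replacing one record are $(\epsilon,\delta)$-indistinguishable. This is the sense in which DP-SGD must be $(\epsilon,\delta)$-DP for ZLW's step from DP to confidentiality.
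- **(H2) Redaction.** If all secrets masked in $s_i$ are detected, then $R(s_i)=R(s'_i)$. ZLW assert this in the proof of their Proposition 5.
- **(H3) Deduplication.** Line 1 blanks the same positions in $D$ and $D'$. This makes precise the assertion, in the proof of their Proposition 7, that the deduplicated datasets differ only in the unique secrets.

Section 4 and Appendix A.3 show that the theorem needs each of them. Property (H3) is automatic when a single secret is masked in a sentence that occurs once, and no other sentence contains $\mathtt{MASK}$. In that case the sentence has no duplicate before or after masking.

### 3.3 Theoretical analysis

**Proposition 3 (Counting missed secrets).** *Assume (H1)–(H3). Suppose that no masked secret is exposed, and that $k$ of the unique masked secrets are missed. Then for every event $E$,*

$$\Pr[\mathcal A(D)\in E]\le e^{k\epsilon}\Pr[\mathcal A(D')\in E]+k\,e^{(k-1)\epsilon}\delta. \tag{1}$$

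*The same holds with $D$ and $D'$ exchanged.*

The reason is that the two runs have the same public data, and their private data are at most $k$ replacements apart. This gives the main theorem.

**Theorem 4 (ZLW, Theorem 8).** *Assume (H1), and assume (H2) and (H3) for the datasets being compared.*

1. *If $\pi_c$ flags every secret that $\pi$ misses, then CRT has $(\epsilon\mathbf 1(\pi(s,x)=0),\ \delta)$-confidentiality.*
2. *Let $S$ have $m$ unique secrets, none of them exposed, of which $\pi$ misses a fraction $\tilde\gamma$. Then CRT has $(\tilde\gamma m\epsilon,\ \tilde\gamma m e^{\tilde\gamma m\epsilon}\delta)$-group confidentiality for $S$.*
3. *If $\pi$ and $\pi_c$ have recall $1-\gamma$ and $1-\delta_2$ under $\mu$, then CRT has $(\log(1+\gamma(e^\epsilon-1)),\ \gamma\delta+\delta_2)$-Bayesian confidentiality for $\mu$.*

In part 2, ZLW print "detects" where "misses" is intended (Appendix A.3). They also ask that $\pi_c$ flag all of $S$, which implies our hypothesis.

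Parts 1 and 2 are instances of (1), and part 3 is its average over $x$. Both proofs are given in full in Appendix A.1, and neither uses anything from the next section.

## 4 The Role of Deduplication

### 4.1 A counterexample

Masking can turn different sentences into duplicates. Let $\pi$ detect exactly the secret tokens `a` and `b`, and write $t$ for the sentence `pin MASK`.

| | Input | After line 1 | After line 2 |
|---|---|---|---|
| $D$ | (`pin a`, `pin b`) | (`pin a`, `pin b`) | $(t,t)$ |
| $D'$ | $(t,t)$ | $(t,\mathtt{MASK})$ | $(t,\mathtt{MASK})$ |

No secret is missed, so part 2 would promise identical output distributions. Yet the two runs train on different data.

**Proposition 5 (Failure without H3).** *If (H3) is omitted, each part of Theorem 4 fails for a unigram language model trained by one step of DP-SGD.*

So ZLW's statement cannot be proved for Algorithm 1 on unrestricted datasets.

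### 4.2 Guarantees without the deduplication condition

**Proposition 6 (Removing H3).** *Assume (H1) and (H2). For groups, assume that identical sentences are masked identically.*

1. *If lines 1 and 2 of Algorithm 1 are exchanged, all three parts of Theorem 4 hold with the same constants.*
2. *In the original order, all three parts hold with $\mathbf 1(\pi(s,x)=0)$, $\tilde\gamma$ and $\gamma$ replaced by $1$.*
3. *In the original order, if (H3) fails with probability $\rho$ over $x\sim\mu$, the Bayesian bound holds with $\gamma\delta+\delta_2+\rho$ in place of $\gamma\delta+\delta_2$.*

Propositions 5 and 6 are proved in Appendix A.2.

## 5 Conclusion

The three confidentiality guarantees of CRT follow from counting the private records that masking changes. Amplification arises because, for one secret, the count is at most an indicator with mean $\gamma$. The same viewpoint shows where deduplication can break the guarantees, and why redacting first restores them.

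## 6 Broader Impact

A short proof makes a confidentiality claim easier to audit. For implementations, our results favor redacting before deduplicating, especially on templated text where many sentences differ only in a secret. The counterexamples concern the formal guarantee and do not contradict ZLW's experiments.

## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. 2016. Deep learning with differential privacy. *CCS*.
- B. Balle, G. Barthe and M. Gaboardi. 2018. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*.
- N. Carlini et al. 2021. Extracting training data from large language models. *USENIX Security*.
- E. Debenedetti et al. 2023. Privacy side channels in machine learning systems. arXiv:2309.05610.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. 2006. Calibrating noise to sensitivity in private data analysis. *TCC*.
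- C. Dwork and A. Roth. 2014. *The Algorithmic Foundations of Differential Privacy*.
- Y. Hu, A. Sanyal and B. Schölkopf. 2024. Provable privacy with non-private pre-processing. arXiv:2403.13041.
- Y. Huang and C. L. Canonne. 2022. Lemmas of differential privacy. arXiv:2211.11189.
- S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith. 2008. What can we learn privately? *FOCS*.
- N. Li, W. Qardaji and D. Su. 2012. On sampling, anonymization, and differential privacy: Or, k-anonymization meets differential privacy. *ASIACCS*. arXiv:1101.2604.
- W. Shi, R. Shea, S. Chen, C. Zhang, R. Jia and Z. Yu. 2022. Just fine-tune twice: Selective differential privacy for large language models. arXiv:2204.07667.
- T. Steinke. 2022. Composition of differential privacy & privacy amplification by subsampling. arXiv:2210.00597.
- X. Zhao, L. Li and Y.-X. Wang. 2022. Provably confidential language modelling. *NAACL*, 943–955. Statement numbers refer to arXiv:2205.01863.

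## A Appendix

### A.1 Proof of the main theorem

**Proof of Proposition 3.** Compare the two runs after line 2, position by position. By (H3), a position blanked in one run is blanked in both. Any other position holds $R(s_i)$ and $R(s'_i)$, which agree by (H2) unless a secret masked in $s_i$ is missed. The unblanked sentences of $D$ are distinct, so at most $k$ positions disagree.

At each such position both records are private, because $s_i$ holds an unexposed secret and $s'_i$ contains $\mathtt{MASK}$. Hence the public lists coincide, and the private multisets are at most $k$ replacements apart.

By (H1), one replacement raises the probability of $E$ from $u$ to at most $e^\epsilon u+\delta$. Starting from either run, $k$ replacements therefore raise it to at most

$$e^{k\epsilon}u+\delta\sum_{j=0}^{k-1}e^{j\epsilon}\le e^{k\epsilon}u+k\,e^{(k-1)\epsilon}\delta. \qquad\square$$

**Proof of Theorem 4.** Parts 1 and 2 follow from (1) with $k=\mathbf 1(\pi(s,x)=0)$ and $k=\tilde\gamma m$, respectively.

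For part 3, fix $E$ and put $p_x=\Pr[\mathcal A(D_x)\in E]$ and $q=\Pr[\mathcal A(D')\in E]$. Let $k_x$ and $b_x$ be the indicators that $x$ is missed and that $x$ is exposed. For each $x$,

$$p_x\le\bigl(1+k_x(e^\epsilon-1)\bigr)q+k_x\delta+b_x. \tag{2}$$

Indeed, if $b_x=0$ this is (1) with $k=k_x\in\{0,1\}$, and if $b_x=1$ the right side is at least $1$. Since $q$ is constant, $\mathbb E k_x=\gamma$ and $\mathbb E b_x\le\delta_2$, taking expectations gives

$$\mathbb E p_x\le\bigl(1+\gamma(e^\epsilon-1)\bigr)q+\gamma\delta+\delta_2. \qquad\square$$

### A.2 Proofs of the results on deduplication

**Proof of Proposition 5.** Use the vocabulary (`pin`, `a`, `b`, `MASK`) and a unigram softmax model with initial logits $0$. The gradient of the negative log-likelihood of $s$ is $g(s)=\frac{|s|}{4}(1,1,1,1)-c(s)$, where $c(s)$ is the vector of token counts. Thus

$$g(\texttt{pin a})=\tfrac12(-1,-1,1,1),\quad g(t)=\tfrac12(-1,1,1,-1),\quad g(\mathtt{MASK})=\tfrac14(1,1,1,-3).$$

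Clipping at norm $1$ leaves these vectors unchanged. Let $\pi$ detect exactly `a` and `b`, so that (H2) holds, and let $\pi_c$ flag everything.

Run one full-batch step of DP-SGD with a fixed step size and normalization. Up to a fixed nonzero factor, the output is the sum of the clipped gradients plus $N(0,\sigma^2I)$. A replacement moves the mean by at most $2$. For fixed $\epsilon>0$, the Gaussian tail bound on the log-likelihood ratio therefore gives (H1) with $\delta=e^{-\Omega(\sigma^2)}$ as $\sigma\to\infty$.

Let $P$ and $Q$ be the output laws on the private data $(t,t)$ and $(t,\mathtt{MASK})$. Their means differ by a fixed nonzero vector, so their total variation distance is $\Theta(1/\sigma)$. Choose $\sigma$ large enough that this distance exceeds $\delta$.

- *Part 1.* Take $D=$ (`pin a`, `pin a`) and mask the second secret. The two runs have laws $Q$ and $P$, which are not $(0,\delta)$-indistinguishable.
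- *Part 2.* The pair in Section 4.1 has $\tilde\gamma=0$. Its laws are $P$ and $Q$, which are not $(0,0)$-indistinguishable.
- *Part 3.* Take $D_x=$ (`pin a`, `pin` $x$), with $x$ uniform on {`a`, `b`}. Then $\gamma=\delta_2=0$, but the two laws are $\frac12(P+Q)$ and $P$, which differ. $\square$

**Proof of Proposition 6.** We first prove a claim about deduplication. Label sentences public or private by any fixed rule under which $\mathtt{MASK}$ is private. Let $u,u'$ be lists of equal length. Suppose that the pairs $(u_i,u'_i)$ with $u_i\ne u'_i$ take at most $\ell$ distinct values, and that both entries of each such pair are private. We claim that, after deduplication, the public lists coincide and the private multisets are at most $\ell$ replacements apart.

The public sublists coincide before deduplication, and hence after it. Let $U,U'$ be the sets of private sentences other than $\mathtt{MASK}$ in $u,u'$. Every element of $U\setminus U'$ is the first entry of an unequal pair, so $|U\setminus U'|\le\ell$. Likewise $|U'\setminus U|\le\ell$. The deduplicated private multisets are $U$ and $U'$, padded with $\mathtt{MASK}$ to the same size. They are therefore $\max(|U\setminus U'|,|U'\setminus U|)\le\ell$ replacements apart, which proves the claim.

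For statement 1, suppose that no masked secret is exposed, and take $u_i=R(s_i)$ and $u'_i=R(s'_i)$. An unequal pair has two private entries and is determined by $s_i$. By (H2), that sentence holds a missed secret. So the claim applies with $\ell=k$, and iterating (H1) gives (1). The proof of Theorem 4 then applies unchanged.

For statement 2, again suppose that no masked secret is exposed. Take $u=D$ and $u'=D'$, and label $s$ private when $R(s)$ is private. The claim applies with $\ell=m$, the number of unique masked secrets. Applying $R$ to each record afterwards cannot increase the number of replacements. Hence (1) holds with $m$ in place of $k$, and the proof of Theorem 4 applies with $k_x=1$.

For statement 3, let $b_x$ indicate that $x$ is exposed or that (H3) fails for $(D_x,D')$. Then (2) still holds, and $\mathbb E b_x\le\delta_2+\rho$. $\square$

### A.3 More details on reading the statement

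The remaining conventions are also needed. We use the model of Appendix A.2, with $\pi_c$ flagging everything. Let $\tau(\Delta)$ be the total variation distance between two Gaussians with covariance $\sigma^2I$ whose means are $\Delta$ apart. It is strictly increasing in $\Delta$. In items 1–3, $\pi$ detects nothing.

1. **The fraction $\tilde\gamma$ counts missed secrets.** If it counted detected secrets, part 2 would give $(0,0)$-confidentiality here. But masking `a` in `pin a` moves the mean by $\sqrt2$. ZLW's Proposition 5, from which they derive part 2, counts missed secrets.

2. **DP is with respect to replacement.** Our training step is $(0,\tau(1))$-DP under addition or removal of a record. The masking in item 1 has distance $\tau(\sqrt2)>\tau(1)$, so part 1 would fail with those parameters. An add/remove guarantee $(\epsilon_0,\delta_0)$ does give (H1) with $(2\epsilon_0,(1+e^{\epsilon_0})\delta_0)$, by one removal and one addition.

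3. **A string in two different sentences counts twice.** Both sentences of (`pin a`, `a pin`) survive deduplication, and masking `a` moves the mean by $2\sqrt2$. Property (H1) holds with $(0,\tau(2))$. Counting only one secret in part 2 would give $\tau(2\sqrt2)\le\tau(2)$, which is false.

4. **False positives must not reveal a detected secret.** Suppose $\pi$ labels `a`, and labels `pin` only when `a` follows it. Then (H2) fails, and $R(\texttt{pin a})$ and $R(t)$ have different clipped gradients. No secret is missed, so part 2 would again wrongly give $(0,0)$-confidentiality.
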